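\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\Dia}{\Diamond}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\simto}{\rightrightarrows}
\newcommand{\bis}{\leftrightarrows}
\newcommand{\Rbox}{[\leftleftarrows]}
\newcommand{\Rdia}{\langle\leftleftarrows\rangle}
\newcommand{\Sbox}{[\rightrightarrows]}
\newcommand{\Sdia}{\langle\rightrightarrows\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\AEXP}{\mathrm{AEXP}_{\mathrm{pol}}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\cs}{\mathrm{cs}}
\newcommand{\num}{\mathsf{num}}
\newcommand{\same}{\mathsf{same}}
\newcommand{\meet}{\mathsf{meet}}
\newcommand{\full}{\mathsf{all}}
\newcommand{\stage}{\mathsf{stage}}

\title{Complexity and Succinctness of Modal Logic\\ with Refinement and Simulation}
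\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement quantifiers range over the ways in which agents can gain information, and simulation quantifiers over the ways in which they can lose it. Van Ditmarsch, French, Galimullin and Kuijer axiomatized the logic that has both, together with a modality for mutual factual ignorance. We determine its complexity in their setting, where accessibility relations are arbitrary and quantifiers act on all agents at once. With either kind of quantifier alone, satisfiability is decidable in exponential space. With both it is \textsc{Tower}-complete, already for one agent. The complexity is governed by how often a formula changes between the two kinds. For every $k\geq 1$, consider the formulas with at most $k$ alternating layers of refinement and simulation quantifiers, not counting an innermost layer of simulation quantifiers. Their satisfiability problem is complete for alternating $k$-fold exponential time with polynomially many alternations. They translate into basic modal logic with a $(k+1)$-fold exponential increase in length, and that many exponentials are necessary. The upper bounds hold for any finite number of agents and allow free use of the modality for mutual factual ignorance.
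\end{abstract}

\section{Introduction}

Refinement modal logic (RML) \cite{rml} has a formula $\Rdia\phi$ saying that the agents can be informed in such a way that $\phi$ becomes true. Its quantifier has the same effect as quantifying over action models \cite{hales}. Simulation modal logic (SML) has the converse construct $\Sdia\phi$, saying that $\phi$ holds in some state where the agents are less informed. Van Ditmarsch, French, Galimullin and Kuijer \cite{source} combine the two in a logic ROSML, which also has an origin modality $[\circ]$ for the state in which nobody knows any fact. A related combination, motivated by process theory, is due to Xing, Zhu and Zhang \cite{xing}. The two directions also occur together in belief contraction: the updates of Belardinelli and Zhang \cite{contraction} produce simulations of refinements.

The axioms of \cite{source} reduce every formula of ROSML to basic modal logic, but give no useful bound on the cost of reasoning. The closest known bounds concern refinement alone. Satisfiability for one-agent RML is complete for $\AEXP$, alternating exponential time with polynomially many alternations \cite{oneagent}, and its existential fragment is PSPACE-complete \cite{gap}. RML is at least doubly exponentially more succinct than modal logic, whereas the translation by reduction axioms has only a non-elementary bound \cite{rml,oneagent}. For several agents, \cite{source} asks whether its version of RML is non-elementary.

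In this paper we determine the complexity and the succinctness of the combined logic, and of each level $k\geq1$ of a hierarchy that exhausts it. Along a chain of nested quantifiers, call a maximal run of quantifiers of one kind a \emph{layer}. Within a layer, existential and universal quantifiers may alternate freely, with connectives and modalities in between. The \emph{level} of a formula is the largest number of layers in such a chain, where an innermost simulation layer is not counted. We prove that satisfiability at level $k\geq1$ is complete for $k$-$\AEXP$, the $k$-fold exponential analogue of $\AEXP$. We also prove that eliminating the quantifiers at level $k$ takes exactly $k+1$ exponentials. For the whole language, satisfiability is \textsc{Tower}-complete, and so is model checking on a fixed model with one world.

Both RML and SML lie within level~$1$. Thus two elementary logics, each the converse of the other, have a non-elementary combination. The case $k=1$ also answers the question of \cite{source}: with quantifiers that act on all agents, multi-agent RML is $\AEXP$-complete. Moreover it has a doubly exponential translation into modal logic, which closes the gap mentioned above for one agent.

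For the upper bounds we eliminate an entire layer at the price of one exponential, whatever the number of quantifiers in it. For the lower bounds we represent iterated power sets by trees. Such nested counters go back to Stockmeyer \cite{stockthesis}, and have been used for modal logics with propositional quantifiers on trees \cite{trees}. Fervari and Mansutti \cite{zoo} obtain the classes $k$-$\AEXP$ for such logics by restricting the modal depth that quantifiers can reach. Our quantifiers cannot relabel a fixed tree. They change the tree, and may damage the counters in it. We use refinement to compare two counters, and simulation to certify that no part of a counter is missing. Done directly, this spends two layers on each power set. A diagonal argument lets one simulation layer certify two successive power sets, and this makes the bounds meet.

As in \cite{source}, accessibility relations are arbitrary and quantifiers are not indexed by agents. Section~\ref{sec:syntax} gives the definitions, Section~\ref{sec:tools} the properties of the two quantifiers that we need, and Section~\ref{sec:main} the theorems and their proofs.

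\section{Syntax and Semantics}\label{sec:syntax}

\paragraph{Languages}
Let $P$ be a countably infinite set of atoms and $A$ a finite non-empty set of agents. The language $\lang$ of ROSML is given by
\[
\phi ::= p \mid \neg\phi \mid (\phi\wedge\phi) \mid \Box_a\phi \mid \Rbox\phi \mid \Sbox\phi \mid [\circ]\phi ,
\]
with $p\in P$ and $a\in A$. The duals of $\Box_a$, $\Rbox$ and $\Sbox$ are $\Dia_a$, $\Rdia$ and $\Sdia$. We call $\Rbox,\Rdia$ \emph{refinement quantifiers} and $\Sbox,\Sdia$ \emph{simulation quantifiers}. The basic modal language $\lang^\Box$ has neither quantifiers nor $[\circ]$. We write $|\phi|$ for the length of $\phi$, $d(\phi)$ for the nesting depth of the modalities $\Box_a$, and $q(\phi)$ for the nesting depth of quantifiers.

The \emph{level} $\ell(\phi)$ is defined as follows. Atoms have level $0$. Connectives, $\Box_a$ and $[\circ]$ take the maximum level of their arguments. Further,
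\begin{align*}
\ell(\Rbox\phi)&=\text{the least odd number }\geq\ell(\phi),\\
\ell(\Sbox\phi)&=\text{the least even number }\geq\ell(\phi).
\end{align*}
Let $\lang_k$ be the set of formulas of level at most $k$. For example, $\Rdia\Box_a\Rbox\Sbox p$ has level $1$, and $\Rdia\Sbox\Rdia p$ has level $3$. The level of an occurrence of a quantifier is the level of the subformula that it heads.

\paragraph{Structures}
A \emph{model} $M=(S,R,V)$ has a non-empty set $S$ of worlds, a relation $R_a$ on $S$ for each agent, and a valuation $V:S\to\Pow(P)$. A \emph{pointed model} is written $M_s$. Trees are models pointed at their root, with one agent on each edge. The \emph{mutual factual ignorance model} $M^\circ$ has the subsets of $P$ as worlds, each being its own valuation, and all its relations are total. For finite $Q\subseteq P$, the model $M^{\circ Q}$ is defined in the same way from the subsets of $Q$.

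A \emph{simulation} from $M$ to $M'$ is a relation $Z$ such that, whenever $Zss'$, we have $V(s)=V'(s')$, and each $a$-successor of $s$ is $Z$-related to an $a$-successor of $s'$. If some simulation relates $s$ to $s'$ we write $M_s\simto M'_{s'}$. We then call $M'_{s'}$ a simulation of $M_s$, and $M_s$ a \emph{refinement} of $M'_{s'}$. The relation $\simto$ is reflexive and transitive. A \emph{bisimulation} is a simulation whose converse is also a simulation.

We need bounded versions. Write $M_s\simto^Q_d M'_{s'}$ if $s$ and $s'$ agree on $Q$ and, in case $d>0$, each $a$-successor of $s$ is related by $\simto^Q_{d-1}$ to an $a$-successor of $s'$. Bounded bisimilarity $\bis^Q_d$ is defined likewise, matching successors in both directions. For finite $Q$ it has finitely many classes, each containing a finite tree.

Given a valuation and, for each agent $a$, a family of pointed models, we can form a model with a fresh root that has this valuation and has disjoint copies of those models as its $a$-successors. Every pointed model is bisimilar to one of this form. When we add or delete successors of a point, or change its valuation, we always mean to do so in this form. The other successors are then unaffected.

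\paragraph{Semantics}
The clauses for atoms, connectives and $\Box_a$ are the usual ones, and
\[
\begin{array}{lcl}
M_s\models\Rbox\phi &\text{iff}& M'_{s'}\models\phi\text{ whenever }M'_{s'}\simto M_s,\\
M_s\models\Sbox\phi &\text{iff}& M'_{s'}\models\phi\text{ whenever }M_s\simto M'_{s'},\\
M_s\models[\circ]\phi &\text{iff}& M^\circ_{V(s)}\models\phi .
\end{array}
\]

\begin{proposition}\label{prop:local}
Let $\phi$ have its atoms in $Q$, and let $d(\phi)\leq d$. Then $\phi$ is invariant under $\bis^Q_d$, and in the clauses for $\Rbox\phi$ and $\Sbox\phi$ one may replace $\simto$ by $\simto^Q_d$.
\end{proposition}

\begin{proof}
Suppose that $M_s\simto^Q_d M'_{s'}$. We first show, by induction on $d$, that
\begin{enumerate}
\item[(a)] some simulation of $M_s$ is $\bis^Q_d$-equivalent to $M'_{s'}$;
\item[(b)] some refinement of $M'_{s'}$ is $\bis^Q_d$-equivalent to $M_s$.
\end{enumerate}
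For $d=0$ take $M_s$ in (a) and $M'_{s'}$ in (b). For $d>0$, choose for each $a$-successor $u$ of $s$ an $a$-successor $u'$ of $s'$ with $M_u\simto^Q_{d-1}M'_{u'}$. For (a), take a root with valuation $V(s)$. Its $a$-successors are those of $s'$, together with the models that (a) supplies for the pairs $(u,u')$. For (b), take a root with valuation $V'(s')$ whose $a$-successors are the models that (b) supplies for these pairs.

Now use induction on $\phi$. If $\phi$ is invariant, (a) and (b) justify the replacement. The resulting clauses show that $\Rbox\phi$ and $\Sbox\phi$ are invariant. For $[\circ]\phi$, use $M^\circ_v\bis^Q_d M^{\circ Q}_{v\cap Q}$. The other cases are as in modal logic.
\end{proof}

Models are countable in \cite{source}, with the exception of $M^\circ$. We impose no bound on cardinality. The proof shows that on a countable model countable witnesses suffice, so the two conventions agree there.

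For the upper bounds we fix a finite $Q\subseteq P$ and use a compressed syntax. A \emph{test} is a set $\tau\subseteq\Pow(Q)$, true at $s$ iff $V(s)\cap Q\in\tau$. It stands for a propositional formula, but counts as one symbol; algorithms store it as a table of $2^{|Q|}$ bits. A \emph{$Q$-formula} is built from tests by $\wedge$, $\vee$, $\Box_a$, $\Dia_a$ and the four quantifiers. Negation is performed by dualizing, and changes neither length nor depths. A $Q$-formula is \emph{one-way} if all its quantifiers are of one kind. Finally, $\sat(\chi)$ denotes the test $\{V(s)\cap Q \mid M_s\models\chi\}$, where $M_s$ ranges over all pointed models.

\section{Refinement, Simulation, and Their Alternation}\label{sec:tools}

\paragraph{Refinement}
The upper bound for one-agent RML in \cite{oneagent} rests on an exponential model property. We need a version for several agents that separates the length of a formula from its depths, since our formulas will be very long but shallow.

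\begin{proposition}\label{prop:small}
Let $\chi$ be a $Q$-formula without simulation quantifiers, let $d=d(\chi)$, and let $M_s\models\chi$. Then $\chi$ is true in a tree $U\simto M_s$ of height at most $d$ in which every node has at most $|\chi|(d+1)^{q(\chi)}$ children.
\end{proposition}

\begin{proof}
Call a tree \emph{rich} if its height is at most $d$ and every child has infinitely many siblings with the same agent and an isomorphic subtree. Unravelling a pointed model to depth $d$, with countably many copies of each successor, gives a rich tree. This tree refines the model and agrees with it on formulas of modal depth at most $d$.

A \emph{selection} of width $w$ on a tree chooses at most $w$ children of each node. A subtree, by which we mean a set of nodes containing the root and closed under parents, \emph{respects} the selection if it contains the chosen children of each of its nodes. We prove the following by induction on the subformulas $\psi$ of $\chi$.
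\begin{quote}
Every rich tree $T$ has a selection of width $|\psi|(d+1)^{q(\psi)}$ such that every subtree respecting it agrees with $T$ on $\psi$ at all its nodes.
\end{quote}
The proposition follows by taking the least subtree that respects the selection.

The claim is the same for a formula and its negation. For a test choose nothing. For a conjunction or disjunction take the union of the two selections. For $\Dia_a\psi$, extend the selection for $\psi$ by one witness at each node where $\Dia_a\psi$ holds.

Consider $\Rdia\psi$, and put $w=|\psi|(d+1)^{q(\psi)}$. Let $T_u\models\Rdia\psi$. Apply the induction hypothesis to the rich unravelling of a witnessing refinement. This gives a finite tree $U^u\simto T_u$ that satisfies $\psi$ and has branching at most $w$. As $T$ is rich, we can embed $U^u$ injectively below $u$, sending its root to $u$ and choosing distinct copies of children from the top down. Select all edges of all these embedded trees. A node lies in at most $d+1$ of them, so the width is at most $(d+1)w$.

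Let $T'$ respect this selection and let $u\in T'$. If $T_u\models\Rdia\psi$, then $T'$ contains the image of $U^u$, so $T'_u\models\Rdia\psi$. The converse holds because $T'_u\simto T_u$.
\end{proof}

Call a tree \emph{small for $\chi$} if it obeys these bounds and its valuations are subsets of $Q$. For such a tree $U$, let $\theta_U$ be the conjunction of the test that specifies the valuation of its root and the formulas $\Dia_a\theta_{U'}$, for the subtrees $U'$ at the $a$-children of the root. Then $M_s\models\theta_U$ iff $U\simto^Q_{d(\chi)}M_s$. Propositions~\ref{prop:local} and~\ref{prop:small} therefore give, for $\chi$ without simulation quantifiers, the validity
\begin{equation}\label{eq:ref}
\Rdia\chi\ \leftrightarrow\ \bigvee\{\theta_U \mid U\text{ is small for }\chi\text{ and }U\models\chi\}.
\end{equation}
Its right side has no quantifiers, however many there are in $\chi$.

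\paragraph{Simulation}
The axiom $\mathbf{SQ4}_{\mathsf{cons}}$ of \cite{source}, which follows \cite{xing}, moves a simulation quantifier under a box, subject to a consistency condition. It applies when the scope of the quantifier is a basic modal formula. The next variant allows further simulation quantifiers in the scope and does not make the scope longer.

Let $\psi$ be a $Q$-formula without refinement quantifiers. Its set $\cs(\psi)$ of \emph{cases} is defined by
\begin{align*}
\cs(\psi\vee\psi')&=\cs(\psi)\cup\cs(\psi'),\\
\cs(\psi\wedge\psi')&=\{\gamma\wedge\gamma'\mid\gamma\in\cs(\psi),\ \gamma'\in\cs(\psi')\},\\
\cs(\Sdia\psi)&=\{\Sdia\gamma\mid\gamma\in\cs(\psi)\},
\end{align*}
and $\cs(\psi)=\{\psi\}$ otherwise. There are at most $2^{|\psi|}$ cases, and $\psi$ is equivalent to their disjunction. The \emph{$a$-residue} $\gamma_a$ of a case is defined by
\[
(\gamma\wedge\gamma')_a=\gamma_a\wedge\gamma'_a,\qquad (\Sdia\gamma)_a=\Sdia\gamma_a,\qquad (\Box_a\chi)_a=\chi,
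\]
and $\gamma_a=\top$ otherwise. Passing to a case or a residue increases neither length nor depths. Passing to a residue lowers the modal depth, unless it is already $0$.

\begin{proposition}\label{prop:unfold}
Let $\psi$ be a $Q$-formula without refinement quantifiers and let $\gamma\in\cs(\psi)$.
\begin{enumerate}
\item $\gamma\to\Box_a\gamma_a$ is valid for every $a$.
\item $\gamma$ stays true if, for each $a$, any family of $a$-successors satisfying $\gamma_a$ is added to the point.
\item The following is valid:
\begin{equation}\label{eq:sim}
\Sdia\psi\ \leftrightarrow\ \bigvee_{\gamma\in\cs(\psi)}\Big(\sat(\gamma)\wedge\bigwedge_{a\in A}\Box_a\Sdia\gamma_a\Big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Items 1 and 2 are proved by induction on the case. Tests, conjunctions, $\Box_a\chi$ and $\Dia_a\chi$ are immediate. A formula $\Sbox\chi$ stays true because adding successors produces a simulation.

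Let $M_s\models\Sdia\gamma$, say $M_s\simto M'_{s'}\models\gamma$. Each $a$-successor of $s$ is simulated by an $a$-successor of $s'$, which satisfies $\gamma_a$. This gives item 1. For item 2, each added $a$-successor of $s$ has a simulation satisfying $\gamma_a$. Add these simulations to $s'$. The result satisfies $\gamma$ by the induction hypothesis, and it simulates the enlarged $M_s$.

In item 3, the direction from left to right follows from item 1. Conversely, let $M_s$ satisfy the disjunct for $\gamma$. By Proposition~\ref{prop:local}, $\gamma$ has a model whose point has valuation $V(s)$. For each $a$-successor $u$ of $s$, add to this model an $a$-successor that simulates $M_u$ and satisfies $\gamma_a$. By item 2 we obtain a simulation of $M_s$ that satisfies $\gamma$, and hence $\psi$.
\end{proof}

\paragraph{Alternation}
Suppose that the successors of a world represent elements of a set $D$, and that a refinement formula can test whether two of them represent the same element. To say that every element occurs, we can let a simulation add a marked element and require a match. To say in this way that every \emph{subset} of $D$ occurs, we would first need a test for equality of subsets, and that would take two further layers. The following form of Cantor's diagonal argument needs only equality of elements.

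\begin{proposition}\label{prop:diag}
Let $D$ be finite and non-empty, and let $\mathcal F\subseteq\Pow(D)$. Then $\mathcal F=\Pow(D)$ iff for every $f:\mathcal F\to D$ there are $X,Y\in\mathcal F$ with $f(X)=f(Y)\in X\setminus Y$.
\end{proposition}

\begin{proof}
If $\mathcal F=\Pow(D)$, put $X=\{f(Y)\mid f(Y)\notin Y\}$. If $f(X)\notin X$, then $f(X)\in X$ by definition. So $f(X)\in X$, and hence $f(X)=f(Y)\notin Y$ for some $Y$.

If $Z\subseteq D$ is not in $\mathcal F$, choose $f(X)$ in the symmetric difference of $X$ and $Z$. Then $f(X)\in X$ iff $f(X)\notin Z$, so no such $X$ and $Y$ exist.
\end{proof}

\section{Complexity and Succinctness}\label{sec:main}

We first state the results together, and then prove the upper and the lower bounds.

\subsection{Results}

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-$\AEXP$ consists of the problems decided by an alternating Turing machine in time $\exp_k(\poly(n))$ with $\poly(n)$ alternations. It lies between $k$-NEXPTIME and $k$-EXPSPACE, and completeness for it refers to polynomial-time reductions. The class \textsc{Tower} consists of the problems decidable in time $\exp_{e(n)}(1)$ for an elementary function $e$, and completeness for it refers to elementary reductions \cite{schmitz}. \emph{Model checking} asks whether a given formula is true in a given finite pointed model. The theorems hold for every finite non-empty set of agents.

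\begin{theorem}\label{thm:levels}
For every $k\geq1$, satisfiability for $\lang_k$ is $k$-$\AEXP$-complete. For every $k\geq2$, so is model checking for $\lang_k$. Hardness holds for formulas with one agent, no origin modality and no quantifier of level $0$.
\end{theorem}

\begin{theorem}\label{thm:tower}
Satisfiability and model checking for $\lang$ are \textsc{Tower}-complete. Hardness holds for formulas with one agent and no origin modality and, for model checking, on a fixed model with one world and empty relations.
\end{theorem}

\begin{theorem}\label{thm:succinct}
Fix $k\geq1$. Every formula of $\lang_k$ of length $n$ has an equivalent in $\lang^\Box$ of length at most $\exp_{k+1}(\poly(n))$. For every $n\geq2$ there is a formula of $\lang_k$ of length $O(n^2)$, with one agent and no origin modality, all of whose equivalents in $\lang^\Box$ have length at least $\exp_{k+1}(n)$.
\end{theorem}

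\subsection{Upper Bounds}

We repeatedly use one property of alternating machines. A deterministic computation with oracle queries can be simulated by guessing all the answers, then universally choosing one query and verifying its answer. A negative answer is verified by the dual machine. This adds only a constant number of alternations to those needed for a single query.

In the next two propositions, $\psi$ is a one-way $Q$-formula of length at most $N$, where $N\geq2$, and $n$ is an upper bound on $d(\psi)$, $q(\psi)$, $|Q|$ and $|A|$.

\begin{proposition}\label{prop:decide}
Whether $v\in\sat(\psi)$ can be decided in alternating time $N^{\poly(n)}$. For a finite model $M$, whether $M_s\models\psi$ can be decided in alternating time $(N|M|)^{\poly(n)}$. Both procedures use $O(n)$ alternations.
\end{proposition}

\begin{proof}
To check $M_s\models\psi$, use ordinary model checking, with queries for the truth of the maximal quantified subformulas at the worlds of $M$. By duality we need only treat queries about existential quantifiers.

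\emph{Refinement.} Trees that are small for a subformula of $\psi$, or for its negation, have $N^{\poly(n)}$ nodes. To verify $M_u\models\Rdia\chi$, guess a tree $U$ that is small for $\chi$, check $M_u\models\theta_U$, and recursively check $U\models\chi$. This is correct by (\ref{eq:ref}), and the recursion has depth at most $q(\psi)$. To verify $v\in\sat(\psi)$, guess a small tree with root valuation $v$ and check $\psi$ in it.

\emph{Simulation.} We begin with $v\in\sat(\psi)$. If $d(\psi)=0$, Proposition~\ref{prop:local} allows us to erase the quantifiers and evaluate at $v$. Suppose that $d(\psi)>0$. For $\gamma\in\cs(\psi)$, let $C^\gamma$ have a root with valuation $v$ and, as its $a$-successors, one representative of each $\bis^Q_n$-class of models of $\gamma_a$. This model serves only to justify the algorithm and is never constructed.

If $v\in\sat(\gamma)$, take a witnessing model and add to it all successors of the root of $C^\gamma$. By Proposition~\ref{prop:unfold}, the result satisfies $\gamma$ and is $\bis^Q_{n+1}$-equivalent to $C^\gamma$. Hence
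\[
v\in\sat(\psi)\quad\text{iff}\quad C^\gamma\models\gamma\text{ for some }\gamma\in\cs(\psi).
\]
We guess $\gamma$. It is a Boolean combination of tests and of formulas $\Dia_a\chi$ and $\Sdia\chi$. By the definition of $C^\gamma$ and by (\ref{eq:sim}):
\begin{itemize}
\item $C^\gamma\models\Dia_a\chi$ iff $\sat(\gamma_a\wedge\chi)\neq\emptyset$;
\item $C^\gamma\models\Sdia\chi$ iff there is $\eta\in\cs(\chi)$ such that $v\in\sat(\eta)$ and $\sat(\gamma_a\wedge\neg\Sdia\eta_a)=\emptyset$ for all $a$.
\end{itemize}
After a constant number of alternations we thus reach a recursive call. The call on $\eta$ has smaller quantifier depth than $\psi$, and no greater length or modal depth. The other calls have smaller modal depth, no greater quantifier depth, and length at most $3|\psi|$. So the recursion has depth at most $2n$, and all formulas in it have length at most $3^nN$. This gives the stated bounds.

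Finally, to verify $M_u\models\Sdia\chi$ when $d(\chi)>0$, use (\ref{eq:sim}). Guess $\gamma\in\cs(\chi)$. Then universally verify either $V(u)\cap Q\in\sat(\gamma)$, or $\Sdia\gamma_a$ at some $a$-successor of $u$. This recursion has depth at most $n$.
\end{proof}

\begin{proposition}\label{prop:eliminate}
With an oracle for the two problems of Proposition~\ref{prop:decide}, one can compute a quantifier-free $Q$-formula equivalent to $\psi$, of modal depth at most $d(\psi)$. The time needed is $2^{N\cdot\poly(n)}$ for simulation quantifiers and $2^{N^{\poly(n)}}$ for refinement quantifiers. The queries concern formulas that obey the same bounds as $\psi$, and models of size $N^{\poly(n)}$.
\end{proposition}

\begin{proof}
Replace each maximal quantified subformula, treating universal ones by duality. For $\Rdia\chi$ use (\ref{eq:ref}), querying each of the $2^{N^{\poly(n)}}$ small trees. For $\Sdia\chi$ use (\ref{eq:sim}), and continue with the formulas $\Sdia\gamma_a$ until modal depth $0$ is reached, where the quantifiers are erased. The oracle supplies the tests $\sat(\gamma)$. This recursion has depth at most $n$ and branching at most $n2^N$, and every formula to which it is applied has length at most $N$.
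\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:levels}--\ref{thm:succinct}]
Let $\phi\in\lang_k$ with $k\geq1$, let $Q$ be its set of atoms, and let $n=\max(|\phi|,|A|,2)$. First suppose that $\phi$ has no origin modality, and write it as a $Q$-formula.

In round $j=0,1,\dots$ we eliminate the quantifiers that have level $j$ in $\phi$. Those of lower level are already gone, and those of equal level are of the same kind. So each subformula headed by an outermost quantifier of level $j$ is one-way, and Proposition~\ref{prop:eliminate} applies to it. Modal depth and quantifier depth stay at most $n$. The length before round $j$ is therefore bounded by $N_j$, where
\[
N_0=n,\qquad N_1=2^{\poly(n)},\qquad N_{j+1}=2^{N_j^{\poly(n)}}\quad(j\geq1).
\]
The bound $N_1$ uses that round $0$ concerns simulation quantifiers. For fixed $j\geq1$, bounds of the form $\exp_j(\poly(n))$ are closed under raising to the power $\poly(n)$. Hence $N_j\leq\exp_j(\poly(n))$.

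After rounds $0,\dots,k-1$ the formula is one-way and has length at most $N_k$. Its satisfiability, or its truth in a given finite model, is then decided by queries to Proposition~\ref{prop:decide}. In total we have a deterministic computation in $k$-fold exponential time, each of whose queries is decidable in alternating $k$-fold exponential time with $O(n)$ alternations. So both problems are in $k$-$\AEXP$.

If $\phi$ has origin modalities, treat them from the inside out. Replace an innermost $[\circ]\chi$ by the test $\{v\subseteq Q\mid M^{\circ Q}_v\models\chi\}$, which is equivalent by Proposition~\ref{prop:local}. The procedure just given computes this test in at most $2^n$ runs on a model with at most $2^n$ worlds. The replacement increases neither length nor level, so the bounds are unchanged. This proves the upper bounds of Theorem~\ref{thm:levels}.

For Theorem~\ref{thm:succinct}, also carry out round $k$, and write out the tests as propositional formulas. The result has length at most $2^{O(n)}N_{k+1}$.

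For Theorem~\ref{thm:tower}, note that $\ell(\phi)\leq n$ and that the polynomial in the recurrence does not depend on $j$. The whole computation, including a deterministic simulation of the queries, is thus bounded by a tower of exponentials of height $O(n)$.
\end{proof}

\subsection{Lower Bounds}

Fix $n\geq2$, three atoms $p,b,m$, and one agent. The symbols $\Box$ and $\Dia$ and the word `successor' refer to this agent. A world is \emph{at depth $h$} in $M_s$ if it is reached from $s$ by a path of exactly $h$ steps.

\paragraph{Numerals}
Let $D_0=\{0,1\}^n$ and $D_{j+1}=\Pow(D_j)$, so that $|D_j|=\exp_{j+1}(n)$. We define the pointed models that represent elements of $D_j$.

A pointed model is a \emph{$0$-numeral} if it has a world at depth $n$ and, for each $i=1,\dots,n$, the worlds at depth $i$ agree on $p$. These $n$ truth values form its \emph{value} in $D_0$. Put
\[
\mathsf{tree}:=\bigwedge_{i=1}^n\Box^{i-1}(\Dia\Box^np\wedge\Dia\Box^n\neg p).
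\]
If this formula is true and all worlds at depth $n$ are $0$-numerals, then every string in $D_0$ is the value of one of them. Indeed, follow a path whose $i$th step leads to a world satisfying $\Box^np$ or $\Box^n\neg p$, according to the $i$th bit. The formula is true in the complete binary tree of height $n$ in which each leaf is replaced by a $0$-numeral for its address.

Let $\delta_1=n$ and $\delta_j=1$ for $j\geq2$. For $j\geq1$, a pointed model is a \emph{$j$-numeral} if the following hold, where its \emph{entries} are the worlds at depth $\delta_j$.
\begin{itemize}
\item All entries are $(j-1)$-numerals, and every element of $D_{j-1}$ is the value of an entry.
\item Entries with the same value agree on $b$.
\item If $j=1$, then $\mathsf{tree}$ is true. If $j\geq2$, then $m$ is false at all entries.
\end{itemize}
Its \emph{value} in $D_j$ is the set of values of the entries that satisfy $b$.

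Every element of $D_j$ is the value of a finite tree. The valuation of the root of a numeral plays no role in the definition, so we can choose it freely. Numerals are rigid in the following sense.

\begin{proposition}\label{prop:rigid}
If $M_s\simto M'_{s'}$ and both are $j$-numerals, then they have the same value.
\end{proposition}

\begin{proof}
For $j=0$, a path of length $n$ from $s$ is matched by a path from $s'$ with the same valuations. For $j>0$, every $x\in D_{j-1}$ is the value of an entry of $M_s$. This entry is simulated by an entry of $M'_{s'}$, which agrees with it on $b$ and has value $x$ by induction. So $x$ belongs to both values or to neither.
\end{proof}

\paragraph{Formulas for numerals}
A \emph{path formula} of length $h\geq1$ has the form
\[
\Dia(\alpha_1\wedge\Dia(\alpha_2\wedge\dots\Dia\alpha_h)),
\]
with propositional $\alpha_i$. In the following definitions, $\pi$ and $\pi'$ are path formulas of the same length $h$, and $\beta$ is propositional.
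\begin{align*}
\num_0&:=\Dia^n\top\wedge\bigwedge_{i=1}^n(\Box^ip\vee\Box^i\neg p)\\
\num_1&:=\Box^n\num_0\wedge\mathsf{tree}\wedge\neg\meet_0(\Dia^nb,\Dia^n\neg b)\\
\num_j&:=\Box(\num_{j-1}\wedge\neg m)\wedge\full_j(\top)\wedge\neg\meet_{j-1}(\Dia b,\Dia\neg b)&&(j\geq2)\\
\same^h_0&:=\Box^h\num_0\wedge\bigwedge_{i=1}^n(\Box^{h+i}p\vee\Box^{h+i}\neg p)\\
\same^h_j&:=\Box^h\num_j\wedge\neg\meet_{j-1}(\Dia^{h+\delta_j}b,\Dia^{h+\delta_j}\neg b)&&(j\geq1)\\
\meet_j(\pi,\pi')&:=\Rdia(\same^h_j\wedge\pi\wedge\pi')&&(j\geq0)
\end{align*}
For even $j\geq2$ we put
\[
\full_j(\beta):=\Sbox\Big(\Box\num_{j-1}\wedge\Dia m\ \to\ \meet_{j-1}\big(\Dia m,\Dia(\beta\wedge\neg m)\big)\Big).
\]
For odd $j\geq3$ we use Proposition~\ref{prop:diag}, which lets us refer to $j-2$ in place of $j-1$:
\begin{align*}
\full_j(\beta):=\Sbox\Big(&\Box\Box\num_{j-2}\wedge\Box\big(\beta\to(\Dia m\wedge\neg\meet_{j-2}(\Dia b,\Dia\neg b))\big)\\
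&\to\ \meet_{j-2}\big(\Dia\Dia(m\wedge b),\Dia\Dia(m\wedge\neg b)\big)\Big).
\end{align*}
A simultaneous induction on $j$ gives the following upper bounds on the levels.
\[
\begin{array}{l|ccc}
 & \num_j,\ \same^h_j & \meet_j & \full_j\\ \hline
j\text{ even} & j & j+1 & j\\
j\text{ odd} & j & j & j-1
\end{array}
\]
Every simulation quantifier has a refinement quantifier in its scope, so none has level $0$. Each formula of index $j$ contains a bounded number of formulas of smaller index, and the path lengths increase by $O(n+j)$ over the whole recursion. For $h=O(n+j)$ the length is therefore $2^{O(j)}n^2$, apart from the propositional parameters.

\begin{proposition}\label{prop:formulas}
The following hold for all $j$ and all $M_s$.
\begin{enumerate}
\item If $j\geq2$ and $M_s\models\Box(\num_{j-1}\wedge\neg m)$, then $M_s\models\full_j(\beta)$ iff every element of $D_{j-1}$ is the value of a successor of $s$ that satisfies $\beta$.
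\item $M_s\models\num_j$ iff $M_s$ is a $j$-numeral.
\item $M_s\models\same^h_j$ iff all worlds at depth $h$ are $j$-numerals with the same value.
\item If all worlds at depth $h$ are $j$-numerals, then $M_s\models\meet_j(\pi,\pi')$ iff some path witnessing $\pi$ and some path witnessing $\pi'$ end in numerals with the same value.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $j$ and prove the items in order.

\emph{Item 1, $j$ even.} Suppose that every value occurs at a $\beta$-successor. Consider a simulation of $M_s$ satisfying $\Box\num_{j-1}\wedge\Dia m$. By Proposition~\ref{prop:rigid}, every value occurs there at a successor satisfying $\beta\wedge\neg m$. This includes the value of an $m$-successor, so the consequent holds by item 4 for $j-1$.

If a value $x$ is missing, add a successor with value $x$ at which $m$ is true. This gives a simulation in which the antecedent holds. The new successor is the only one satisfying $m$, so the consequent fails.

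\emph{Item 1, $j$ odd.} Let $\mathcal F\subseteq\Pow(D_{j-2})$ be the set of values of the $\beta$-successors of $s$. Suppose that $\mathcal F=\Pow(D_{j-2})$, and let $M'_{s'}$ be a simulation of $M_s$ satisfying the antecedent. For $X\in\mathcal F$ choose a $\beta$-successor of $s$ with value $X$, and a successor $u_X$ of $s'$ that simulates it. Since $u_X$ satisfies $\beta$, it has an $m$-successor $w_X$. This is a $(j-2)$-numeral; let $f(X)$ be its value.

The chosen successor of $s$ has an entry with value $f(X)$. By Proposition~\ref{prop:rigid}, $u_X$ therefore has a successor with value $f(X)$ that satisfies $b$ iff $f(X)\in X$. As $u_X$ satisfies $\neg\meet_{j-2}(\Dia b,\Dia\neg b)$, also $w_X$ satisfies $b$ iff $f(X)\in X$. Proposition~\ref{prop:diag} now gives $X$ and $Y$ such that $w_X$ and $w_Y$ have the same value and disagree on $b$. So the consequent holds.

Suppose that $\mathcal F\neq\Pow(D_{j-2})$. Take $f:\mathcal F\to D_{j-2}$ for which the condition of Proposition~\ref{prop:diag} fails. To each $\beta$-successor of $s$, say with value $X$, add a successor with value $f(X)$, at which $m$ is true and $b$ is true iff $f(X)\in X$. This gives a simulation of $M_s$ that satisfies the antecedent. Since $j-1\geq2$, the old worlds at depth $2$ do not satisfy $m$. By the choice of $f$, new worlds at depth $2$ with the same value agree on $b$. So the consequent fails.

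\emph{Item 2.} For $j=0$ this is the definition. For $j\geq1$ the first conjunct ensures that the entries are $(j-1)$-numerals, with $m$ false if $j\geq2$. The second makes all values occur, by the remark on $\mathsf{tree}$ or by item 1. By item 4 for $j-1$, the third says that entries with the same value agree on $b$. Conversely, by the same facts, every $j$-numeral satisfies the three conjuncts.

\emph{Item 3.} The case $j=0$ is immediate. For $j\geq1$, two $j$-numerals have different values iff an entry of one and an entry of the other have the same value and disagree on $b$. Apply item 2, and item 4 for $j-1$.

\emph{Item 4.} Suppose that a refinement satisfies $\same^h_j\wedge\pi\wedge\pi'$. Its two witnessing paths are matched in $M_s$ by paths with the same valuations. By Proposition~\ref{prop:rigid}, the matching endpoints have the same value as the original ones. Conversely, given two such paths in $M_s$, take disjoint copies of them from a fresh root, each ending in a full copy of its final numeral. This is a refinement of $M_s$ with exactly two worlds at depth $h$, and it satisfies $\same^h_j\wedge\pi\wedge\pi'$.
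\end{proof}

\paragraph{The reduction}
For $k\geq2$, let $\mathbb B_{k,n}$ be the Boolean algebra $(D_{k-1},\subseteq)$. We reduce from the truth of monadic second-order (MSO) sentences in this structure. Its hardness comes from the standard description of computations in second-order logic \cite{fagin,stockph}.

\begin{proposition}\label{prop:mso}
For fixed $k\geq2$, it is $k$-$\AEXP$-hard to decide, given $n$ in unary and an MSO sentence $\sigma$, whether $\mathbb B_{k,n}\models\sigma$. If $k$ is an even number given in the input, the problem is \textsc{Tower}-hard.
\end{proposition}

\begin{proof}
The elements of $\mathbb B_{k,n}$ are the subsets of $E=D_{k-2}$, and $|E|=\exp_{k-1}(n)$ is even. We existentially quantify an element $e$ and a set $F$ of elements such that $\{(x\cap e,\,x\setminus e)\mid x\in F\}$ is a bijection $g:\Pow(e)\to\Pow(E\setminus e)$. This is a first-order condition on $e$ and $F$. It can be met, and it forces $\Pow(e)$ to have $H=2^{|E|/2}\geq\exp_k(n-1)$ elements. The map $(x,y)\mapsto x\cup g(y)$ is a definable bijection from $\Pow(e)^2$ to $\Pow(E)$. Thus we can quantify, with polynomial overhead, over unary and binary relations on a set of size $H$.

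Consider an alternating machine with binary branching. On input $z$, let it run for at most $t=\exp_k(\poly(|z|))$ steps, in at most $c=\poly(|z|)$ blocks that are alternately existential and universal. It accepts iff
\[
\exists w_0\,\forall w_1\cdots w_{c-1}\in\{0,1\}^t:\ \text{the run that uses the choices $w_i$ in block $i$ accepts.}
\]
A fixed deterministic one-tape machine checks the last condition in time polynomial in $|z|+ct$. It receives $z$ followed by the strings $w_i$ interleaved, and ignores surplus bits. Choose $n$, polynomial in $|z|$, so that $H$ exceeds both this time and the length of this input.

The sentence $\sigma$ first quantifies a linear order on the set of size $H$. It then quantifies subsets $W_0,\dots,W_{c-1}$, alternately existentially and universally. Finally it existentially quantifies the residue classes modulo $c$ and an $H\times H$ computation table, with one binary relation for each possible cell content. Its first-order part says that the residue classes are correct, that each row of the table follows from the previous one, and that the computation accepts. It also says that the first row contains $z$ and a separator, followed at each later position $i$ by the truth value of $i\in W_{i\bmod c}$. This sentence has polynomial length, and it is true iff $z$ is accepted.

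For a problem in \textsc{Tower}, use a deterministic machine and omit the $W_i$. Take $n=2$ and an even $k$, elementary in $|z|$, such that $\exp_k(1)$ exceeds $|z|$ and the running time.
\end{proof}

\begin{proposition}\label{prop:reduction}
Given $k,n\geq2$ and an MSO sentence $\sigma$, one can compute in time $2^{O(k)}\poly(n+|\sigma|)$ formulas $\stage_0$ and $\sigma^*$ of $\lang_k$ with the following properties. The formula $\stage_0$ is satisfiable, and in each of its models $\sigma^*$ is true iff $\mathbb B_{k,n}\models\sigma$. If $k$ is even, $\stage_0$ holds at any world without successors. The formulas have one agent, $O(\log|\sigma|)$ atoms, no origin modality and no quantifier of level $0$.
\end{proposition}

\begin{proof}
Represent individual variables by singleton sets, which are definable from inclusion, and pass to prenex form. We may then assume that $\sigma$ is $\mathsf Q_1X_1\cdots\mathsf Q_rX_r\,\sigma_0$, where $\sigma_0$ is a Boolean combination of formulas $X_l\subseteq X_{l'}$ and $X_l\lhd X_{l'}$ with $l\neq l'$. The latter means that some member of $X_l$ is a subset of some member of $X_{l'}$.

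Choose mutually exclusive satisfiable propositional formulas $x_1,\dots,x_r$ in $O(\log r)$ new atoms. The successors that satisfy $x_l$ will store the characteristic function of $X_l$. Define
\begin{align*}
\mathsf{set}_l&:=\full_k(x_l)\wedge\neg\meet_{k-1}\big(\Dia(x_l\wedge b),\Dia(x_l\wedge\neg b)\big),\\
\mathsf{blank}_l&:=\begin{cases}\Box\neg x_l&\text{if $k$ is even,}\\ \full_k(x_l\wedge b)\wedge\full_k(x_l\wedge\neg b)&\text{if $k$ is odd,}\end{cases}\\
\stage_i&:=\Box(\num_{k-1}\wedge\neg m)\wedge\bigwedge_{l\leq i}\mathsf{set}_l\wedge\bigwedge_{l>i}\mathsf{blank}_l\qquad(0\leq i\leq r).
\end{align*}
For even $k$, a world without successors satisfies $\stage_0$. For odd $k$, a model of $\stage_0$ is obtained by taking one successor, with $m$ false, for each value in $D_{k-1}$, each $l$, and each truth value of $b$.

In a model of $\stage_i$ and for $l\leq i$, let $S_l\subseteq D_{k-1}$ be the set of values of the successors satisfying $x_l\wedge b$. By Proposition~\ref{prop:formulas}, the values of the successors satisfying $x_l\wedge\neg b$ form the complement of $S_l$. We say that the model \emph{stores} $(S_1,\dots,S_i)$. A \emph{move} leads from a model to one of its simulations if $k$ is even, and to one of its refinements if $k$ is odd. We claim:
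\begin{quote}
If a model of $\stage_{i-1}$ stores $(S_1,\dots,S_{i-1})$, then the models of $\stage_i$ reachable from it by a move store exactly the tuples $(S_1,\dots,S_{i-1},S)$ with $S\subseteq D_{k-1}$.
\end{quote}
Let $l<i$. Of the models before and after a move, one refines the other. The refinement has an $x_l$-successor for every value. By Proposition~\ref{prop:rigid}, this is matched in the other model by an $x_l$-successor with the same value and the same truth value of $b$. So $S_l$ is preserved.

Now let $S\subseteq D_{k-1}$. If $k$ is even, add an $x_i$-successor for each value, with $m$ false, and with $b$ true iff the value is in $S$. If $k$ is odd, delete the $x_i$-successors at which $b$ disagrees with membership in $S$. In both cases this is a move to a model of $\stage_i$ that stores $(S_1,\dots,S_{i-1},S)$. This proves the claim.

We translate the atomic formulas as follows, where $\delta=\delta_{k-1}$.
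\begin{align*}
(X_l\subseteq X_{l'})^*&:=\neg\meet_{k-1}\big(\Dia(x_l\wedge b),\Dia(x_{l'}\wedge\neg b)\big)\\
(X_l\lhd X_{l'})^*&:=\Rdia\Big(\Box\num_{k-1}\wedge\Dia(x_l\wedge b)\wedge\Dia(x_{l'}\wedge b)\\
&\hspace{5em}{}\wedge\neg\meet_{k-2}\big(\Dia(x_l\wedge\Dia^\delta b),\Dia(x_{l'}\wedge\Dia^\delta\neg b)\big)\Big)
\end{align*}
Consider a model of $\stage_r$. The first translation is correct by Proposition~\ref{prop:formulas}. In the second, given $\Box\num_{k-1}$, the last conjunct says that the value of every $x_l$-successor is a subset of the value of every $x_{l'}$-successor. A witnessing refinement therefore yields, by Proposition~\ref{prop:rigid}, a member of $S_l$ contained in a member of $S_{l'}$. Conversely, two such members yield a witnessing refinement if we keep only the two corresponding successors.

Let $^*$ commute with the connectives. For even $k$ put
\[
(\exists X_i\,\rho)^*:=\Sdia(\stage_i\wedge\rho^*),\qquad(\forall X_i\,\rho)^*:=\Sbox(\stage_i\to\rho^*).
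\]
For odd $k$ use $\Rdia$ and $\Rbox$ in their place. By the claim and downward induction on $i$, a model of $\stage_i$ satisfies $(\mathsf Q_{i+1}X_{i+1}\cdots\mathsf Q_rX_r\,\sigma_0)^*$ iff the tuple that it stores satisfies this MSO formula. The case $i=0$ is the required equivalence.

By the table of levels, the formulas $\stage_i$ and the translated atomic formulas are in $\lang_k$. The quantifiers used for moves are of the kind under which $\lang_k$ is closed. So $\sigma^*\in\lang_k$. The bound on time follows from the bound on the lengths of the formulas for numerals.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:levels} and~\ref{thm:tower}]
Satisfiability for one-agent RML is $\AEXP$-hard \cite{oneagent}. Its formulas are in $\lang_1$, and the relations of other agents do not affect their truth. This settles $k=1$.

For $k\geq2$, the formula $\stage_0\wedge\sigma^*$ is satisfiable iff $\mathbb B_{k,n}\models\sigma$. If $k$ is even, this is also equivalent to its truth in a model with one world and empty relations. If $k$ is odd, let $Q$ be its set of atoms. Then $M^{\circ Q}$ has polynomial size, and $M^{\circ Q}_\emptyset$ simulates every model with valuations in $\Pow(Q)$ whose point has the empty valuation. Some model of $\stage_0$ is of this kind. So the $\lang_k$-formula $\Rdia(\stage_0\wedge\sigma^*)$ is true in $M^{\circ Q}_\emptyset$ iff $\mathbb B_{k,n}\models\sigma$.

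These reductions take polynomial time for fixed $k$, and elementary time when $k$ is part of the input. Proposition~\ref{prop:mso} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:succinct}]
We use models in which the relations of the other agents are empty. On these, a formula $\psi\in\lang^\Box$ is a Boolean combination of atoms and of formulas $\Dia\chi_1,\dots,\Dia\chi_N$ with $N\leq|\psi|$. We give a formula of $\lang_k$ of length $O(n^2)$ such that $N\geq|D_k|=\exp_{k+1}(n)$ for every equivalent $\psi$.

For even $k$ take $\Box(\num_k\wedge\neg m)\wedge\full_{k+1}(\top)$, which is in $\lang_k$ by the table of levels. It is satisfiable, and the point of each of its models has at least $|D_k|$ successors. But $\psi$ stays true when we keep just one witnessing successor for each true $\Dia\chi_i$. Hence $N\geq|D_k|$.

For odd $k$ take $\meet_k(\Dia b,\Dia\neg b)$. For each value in $D_k$ fix two numerals, one with $b$ true at the root and one with $b$ false. For $S,S'\subseteq D_k$, let $M(S,S')$ have a root with the empty valuation whose successors are the $b$-numerals for the values in $S$ and the $\neg b$-numerals for the values in $S'$. The formula is true in $M(S,S')$ iff $S\cap S'\neq\emptyset$.

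Let $I(S)$ be the set of those $i$ for which $\Dia\chi_i$ is true in $M(S,\emptyset)$. If $I(S_1)=I(S_2)$, then $M(S_1,S')$ and $M(S_2,S')$ agree on $\psi$ for every $S'$. Taking singletons for $S'$ gives $S_1=S_2$. So $I$ is injective, and $2^N\geq2^{|D_k|}$.
\end{proof}

\section{Conclusion and Discussion}

Over arbitrary accessibility relations, and with quantifiers that act on all agents, the cost of reasoning about gain and loss of information is determined by the number of changes of direction. At every level $k\geq1$, satisfiability is $k$-$\AEXP$-complete and translation into modal logic takes $k+1$ exponentials. Additional agents, the origin modality and an innermost layer of simulation quantifiers change neither bound.

Theorem~\ref{thm:succinct} also separates consecutive levels. Combining its lower bound for $k+1$ with its upper bound for $k\geq1$ gives formulas of $\lang_{k+1}$ of length $O(n^2)$ whose equivalents in $\lang_k$ have length $2^{\Omega(n)}$. Theorem~\ref{thm:tower} has a consequence for proof systems. In any sound and complete system for $\lang$ whose proofs can be checked in elementary time, the shortest proofs of validities have no elementary bound. Otherwise a search through all proofs up to that bound would decide validity in elementary time.

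We have not determined the exact complexity of level $0$; we only use that it is contained in level $1$. Nor do the results cover equivalence relations or quantifiers indexed by agents. With equivalence relations, adding or deleting a successor affects what is true at the other successors, so the proofs of Propositions~\ref{prop:small} and~\ref{prop:unfold} do not apply as they stand. An indexed refinement must keep the successors of the other agents, so an arbitrary subtree is no longer a refinement, and the proof of Proposition~\ref{prop:small} fails at that step.

\end{document}
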